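\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\diam}{\operatorname{diam}}

\title{The maximal robustness of increasing separators with a finite window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which orders of upper and lower robustness an increasing separator with a given finite window can have. The answer is a Ramsey property of the window. For a window of $w$ sites the two orders add up to at most $(w+3)/2$, against $w+1$ for the median. On centred intervals every pair of orders with this sum is attained by a fully trend preserving stack filter, whose output distribution we find in closed form. We also construct a fully trend preserving separator, with a window of size $O(n)$, that has the range of $L_nU_n$ and the robustness of the median $M_n$.
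\end{abstract}

\section{Introduction}

In the $LULU$ theory of nonlinear smoothing \cite{Rohwer} a good smoother is required to be a {\it separator}: when applied again, it finds no noise in the signal it has extracted and no signal in the noise. The median $M_n$ of $2n+1$ consecutive values fails this test. The operators $L_n$, $U_n$, $L_nU_n$ and $U_nL_n$ pass it, and they preserve trends and total variation as well.

Anguelov, Butler, Rohwer and Wild \cite{ABRW} compared these smoothers on random input. They call a smoother upper (lower) robust of order $r$ if it reduces a small probability $\varepsilon$ of positive (negative) outliers to $O(\varepsilon^r)$. Here the median does better. It has order $n+1$ on both sides, while $L_nU_n$, with a window of $4n+1$ sites, has lower order $n+1$ and upper order only $2$. For $C_5=L_5U_5\cdots L_1U_1$ the orders found in \cite{ABRW} are $5$ and $4$, although the median over the same $61$ sites has order $31$. These are facts about particular operators, and one may wonder how much of the loss is caused by the axioms themselves. We ask:

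1. Which orders of robustness can an increasing separator with a given finite window have?

2. Can a separator have the range and the trend preservation of $L_nU_n$, and a window of comparable size, and yet be as robust as $M_n$?

The first question is answered for every finite window $W\subseteq\Z^d$ by Theorem \ref{main}. Upper order $r$ and lower order $s$ are possible exactly when every splitting $W=A\cup B$ leaves, in $A$ or in $B$ respectively, $r$ or $s$ sites that all lie in each other's windows. It follows that
\[
|W|\ \ge\ 2(r+s)-3,
\]
which is sharp for all $r$ and $s$. So for large windows an increasing separator has at most about half the order of the median. For large symmetric convex windows in dimension $d$ the best fraction is asymptotically $2^{-d}$. On sequences we obtain a family of optimal separators that leads from $L_n$ to $U_n$. Its symmetric members simply clip $x_i$ to the range of the neighbouring medians.

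The answer to the second question is yes (Theorem \ref{proj}). As in $C_n$, runs are removed at increasing scales, but a run is judged by the input values that lie in it and not only by its length.

Several ingredients come from earlier work. Wild \cite{Wild} studied criteria for the idempotence and co-idempotence of a given stack filter. Ronse and Heijmans \cite{RH98} studied the idempotence of clipping operators $\varepsilon\vee(I\wedge\delta)$. Our optimal separators have this form, and for $r=s=2$ and $W=-W$ they are the self-dual annular filters of \cite{HR99}. On sequences their two halves are Ronse's rank-max opening (see \cite{RH91}) and its dual. Heijmans \cite{Heijmans} obtained idempotent self-dual relatives of the median as limits of iterations; see also \cite{BCS}. We know of no earlier solution of the extremal problem considered here.

Section 2 fixes the terminology and expresses robustness combinatorially. Section 3 treats arbitrary windows. In Section 4 we study the optimal separators for sequences and compute their output distribution. Section 5 answers the second question.

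\section{Separators and their orders of robustness}

We consider real arrays $x=(x_i)_{i\in\Z^d}$, which are sequences if $d=1$. The indicator of a set $A$ is $1_A$, the identity operator is $I$, and $\wedge,\vee$ denote minimum and maximum.

A {\bf smoother} is an operator $S$ that commutes with shifts and satisfies $S(ax+c)=aSx+c$ for all constants $a\ge0$ and $c$. It is a {\bf separator} if it is idempotent and co-idempotent, that is, if
\[
S(Sx)=Sx\qquad\mbox{and}\qquad S(x-Sx)=0
\]
for all $x$. It is {\bf increasing} if $x\le y$ implies $Sx\le Sy$. A finite set $W$ is a {\bf window} for $S$ if $(Sx)_i$ depends only on the values of $x$ on $i+W$. All these properties pass to the dual smoother $S^*x=-S(-x)$, and $S$ is {\bf symmetric} if $S^*=S$.

Following \cite{ABRW}, $S$ is {\bf upper robust of order} $r$ if there is $\alpha>0$ such that for every array $X$ of independent\footnote{Independence is also assumed when the orders are computed in \cite{ABRW}. Without it, the input with all $X_i$ equal would exclude every order above $1$.} identically distributed variables, all sufficiently large $t$ and all $\varepsilon>0$,
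\[
P(X_0>t)<\varepsilon\quad\mbox{implies}\quad P((SX)_0>t)<\alpha\varepsilon^r .
\]
It is {\bf lower robust of order} $r$ if $S^*$ is upper robust of order $r$.

\begin{definition}
Let $S$ be an increasing smoother with a finite window. A finite set $A$ is an {\bf upper trigger} if $S1_A\neq0$, and a {\bf lower trigger} if $S^*1_A\ne0$. The least sizes of an upper and of a lower trigger are denoted by $r^+(S)$ and $r^-(S)$.
\end{definition}

If $W$ is a window for $S$, then
\begin{equation}\label{trig}
(Sx)_i>t\quad\mbox{implies that}\quad \{j\in i+W: x_j>t\}\ \mbox{ is an upper trigger.}
\end{equation}
Indeed, calling this set $A$, we have $x\le t+T1_A$ on $i+W$ for large $T$, whence $t<(Sx)_i\le t+T(S1_A)_i$. Now let $W=A\cup B$ be a partition. Since $(S1_A)_0$ is greater than $0$ or less than $1$, statement (\ref{trig}) and its dual show that
\begin{equation}\label{split}
A\mbox{ is an upper trigger or }B\mbox{ is a lower trigger.}
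\end{equation}
In particular $r^+(S)+r^-(S)\le|W|+1$. The ranked order operators attain this bound.

\begin{lemma}
An increasing smoother $S$ with a finite window is upper robust of order $r$ if and only if $r\le r^+(S)$, and lower robust of order $s$ if and only if $s\le r^-(S)$.
\end{lemma}
\begin{proof}
By duality it suffices to treat the upper order. If $r\le r^+(S)$, then (\ref{trig}) gives $P((SX)_0>t)\le\binom{|W|}{r}P(X_0>t)^r$. Conversely, let $A$ be an upper trigger, shifted so that $c=(S1_A)_0>0$, and let $P(X_0>t)=1/t$ for $t\ge1$. Since $X\ge(\min_AX)1_A$, we have $P((SX)_0>t)\ge(c/t)^{|A|}$ for large $t$. With $\varepsilon=2/t$ and $t\to\infty$, robustness of order $r$ forces $r\le|A|$.
\end{proof}

Every increasing shift invariant map of $0,1$-arrays that has a finite window and fixes the two constant arrays extends to an increasing smoother through the rule $1_{\{Sx>t\}}=S1_{\{x>t\}}$. These extensions are the {\bf stack filters} \cite{WCG}. A stack filter is idempotent as soon as it is idempotent on $0,1$-arrays. For example, $(L_nx)_i$ is the maximum of $\min_Jx$ over the intervals $J\ni i$ of $n+1$ sites, and $U_n=L_n^*$.

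A smoother of sequences is {\bf neighbor trend preserving} if $x_i\le x_{i+1}$ implies $(Sx)_i\le(Sx)_{i+1}$, and likewise for $\ge$. It is {\bf fully trend preserving} if $I-S$ has this property too. In that case each increment of $Sx$ lies between $0$ and the corresponding increment of $x$, so the total variation of $x$ is the sum of those of $Sx$ and $x-Sx$.

We shall use two tests on binary input. Criteria of this kind are known, see \cite{Wild} and \cite{Rohwer}; we include the short proofs.

\begin{lemma}\label{tests}
Let $S$ be a stack filter.
\begin{itemize}
\item[a)] Suppose that every upper trigger contains a nonempty set $C$ with $S1_C\ge1_C$, and that the same holds for $S^*$. Then $S$ is co-idempotent.
\item[b)] Let $d=1$. Suppose that for $0,1$-sequences $(Sx)_i\ne(Sx)_{i+1}$ implies $(Sx)_i=x_i$ and $(Sx)_{i+1}=x_{i+1}$. Then $S$ is fully trend preserving.
\end{itemize}
\end{lemma}
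\begin{proof}
a) If $S(x-Sx)$ has a positive entry, then by (\ref{trig}) the set $\{x>Sx\}$ contains an upper trigger, and so a set $C$ as stated. Let $c$ minimize $x$ on $C$. For each $t<x_c$ we have $S1_{\{x>t\}}\ge S1_C\ge1_C$, so $(Sx)_c>t$. Thus $(Sx)_c\ge x_c$, a contradiction. Negative entries are excluded dually.

b) If $(Sx)_i\le t<(Sx)_{i+1}$, the hypothesis applied to $1_{\{x>t\}}$ gives $x_i\le t<x_{i+1}$. Hence $(Sx)_i<(Sx)_{i+1}$ implies $x_i\le(Sx)_i<(Sx)_{i+1}\le x_{i+1}$. Descents are treated alike.
\end{proof}

\section{The maximal robustness for an arbitrary window}

\begin{definition}
Let $W\subseteq\Z^d$ be finite and $r,s\ge1$. An {\bf $r$-clique} is a set $A$ of $r$ sites with $A-A\subseteq W$, that is, with $A\subseteq a+W$ for all $a\in A$. We write $W\to(r,s)$ if for every partition $W=A\cup B$, empty parts allowed, $A$ contains an $r$-clique or $B$ contains an $s$-clique.
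\end{definition}

If $0\in W$, this is the vertex Ramsey property \cite{Folkman} of the graph on $W$ in which distinct $i,j$ are adjacent when $i-j$ and $j-i$ lie in $W$. Translates and nonempty subsets of cliques are cliques. The link with separators is the next lemma, which is not restricted to stack filters.

\begin{lemma}\label{key}
Let $S$ be an increasing co-idempotent smoother with finite window $W$. Then every inclusion-minimal upper or lower trigger is a clique.
\end{lemma}
\begin{proof}
By duality we may take a minimal upper trigger $A$. Suppose that $A\not\subseteq a+W$ for some $a\in A$. Put $A'=A\setminus\{a\}$ and, for $T\ge1$,
\[
x^T=1_{\{a\}}+T1_{A'},\qquad y^T=Sx^T,\qquad \mu(T)=\sup_i y^T_i .
\]
As $A'$ is not a trigger, $0\le y^T\le S(1+T1_{A'})=1$. As $x^T\ge1_A$, we have $\mu(T)>0$. Moreover $\mu(T)$ is nondecreasing, so it tends to a limit $\mu\in(0,1]$.

The proper subset $A\cap(a+W)$ of $A$ is not a trigger either, so $y^T_a=0$ by (\ref{trig}). The array $x^T-y^T+\mu(T)$ therefore equals $1+\mu(T)$ at $a$, is at least $T$ on $A'$, and is nonnegative elsewhere. For $T\ge2$ this yields
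\[
x^T-y^T+\mu(T)\ \ge\ (1+\mu(T))\,x^{T/2}.
\]
By co-idempotence $S$ maps the left side to the constant $\mu(T)$. Hence $\mu(T)\ge(1+\mu(T))\mu(T/2)$. In the limit $\mu\ge(1+\mu)\mu$, which is false.
\end{proof}

Now assume $W\to(r,s)$. The two trivial partitions show that $W$ contains $r$-cliques and $s$-cliques. With $A$ ranging over the former and $B$ over the latter, put
\[
(\Hu x)_i=\bigvee_A\bigwedge_{a\in A}x_{i+a},\qquad
(\Hl x)_i=\bigwedge_B\bigvee_{b\in B}x_{i+b}.
\]
For $t=(\Hu x)_0$ the set $\{j\in W:x_j>t\}$ contains no $r$-clique. So its complement in $W$ contains an $s$-clique, and $(\Hl x)_0\le t$. Thus $\Hl\le\Hu$, and the stack filter
\begin{equation}\label{H}
Hx=\Hl x\vee(x\wedge\Hu x)
\end{equation}
replaces $x_i$ by the nearest point of the interval $[(\Hl x)_i,(\Hu x)_i]$.

\begin{theorem}\label{main}
For finite $W\subseteq\Z^d$ and $r,s\ge1$ the following are equivalent.
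\begin{itemize}
\item[a)] $W\to(r,s)$.
\item[b)] Some stack filter $S$ with window $W$ is a separator with $r^+(S)\ge r$ and $r^-(S)\ge s$.
\item[c)] Some increasing co-idempotent smoother $S$ with window $W$ has $r^+(S)\ge r$ and $r^-(S)\ge s$.
\end{itemize}
If they hold, then $H$ is a separator as in b). Every $S$ as in c) satisfies $\Hl\le S\le\Hu$, and hence $|x-Hx|\le|x-Sx|$ at every site, for every input $x$.
\end{theorem}
\begin{proof}
Trivially b) implies c). Let $S$ be as in c). By Lemma \ref{key} each upper trigger contains an $r$-clique and each lower trigger an $s$-clique. So (\ref{split}) gives a). Furthermore (\ref{trig}) shows that $(Sx)_i>t$ implies $(\Hu x)_i>t$. Thus $S\le\Hu$, and dually $\Hl\le S$.

Assume a), and let $x$ be a $0,1$-array. Call an $r$-clique of ones, or an $s$-clique of zeros, an {\it anchor} of $x$. By a), every window $i+W$ contains an anchor. By (\ref{H}), $H$ changes $x_i$ exactly when $i+W$ contains no anchor of value $x_i$. Since a clique lies in the window of each of its sites, we conclude:
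\begin{itemize}
\item[(i)] $H$ changes no site of an anchor;
\item[(ii)] $i+W$ contains an anchor of $x$ of value $(Hx)_i$.
\end{itemize}
By (i) the anchor in (ii) is also an anchor of $Hx$, so $H(Hx)=Hx$. By (ii) every upper trigger contains an $r$-clique $C$, and $H1_C\ge1_C$ by (i). Dually, every lower trigger contains an $s$-clique $C$ with $H^*1_C\ge1_C$. Hence $r^+(H)\ge r$ and $r^-(H)\ge s$, and $H$ is co-idempotent by Lemma \ref{tests}.
\end{proof}

So among all increasing separators with the prescribed window and robustness there is one that alters the data least. We next evaluate the condition $W\to(r,s)$.

\begin{corollary}\label{bounds}
\mbox{}
\begin{itemize}
\item[a)] Every increasing co-idempotent smoother $S$ with finite window $W$ satisfies
\[
r^+(S)+r^-(S)\le\tfrac12(|W|+3).
\]
\item[b)] An increasing separator with window $\{-m,\dots,m\}^d$, $r^+\ge r$ and $r^-\ge s$ exists if and only if $r+s\le(m+1)^d+1$.
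\item[c)] Let $K=-K$ be a convex body in $\R^d$ and $W=\lambda K\cap\Z^d$. The largest value of $\min(r^+,r^-)$ for an increasing separator with window $W$ is $(2^{-d-1}+o(1))|W|$ as $\lambda\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
a) With $r=r^+(S)$ and $s=r^-(S)$ we have $W\to(r,s)$; in particular $0\in W$. Order $W$ lexicographically. If $j$ is an earlier neighbour of $i$ in the graph described above, then $i-j$ is a positive element of $W\cap(-W)$. So $i$ has at most $(|W|-1)/2$ earlier neighbours. If the inequality failed, this number would be less than $(r-1)+(s-1)$. We could then go through $W$ in order and put each site either into $A$, with fewer than $r-1$ earlier neighbours in $A$, or into $B$, with fewer than $s-1$ earlier neighbours in $B$. Looking at the last site of a clique, we see that $A$ has no $r$-clique and $B$ no $s$-clique, a contradiction.

b) The cube $\{0,\dots,m\}^d$ is a clique, so the inequality implies $W\to(r,s)$ by the pigeonhole principle. If it fails, give at most $r-1$ of the $(m+1)^d$ residue classes modulo $m+1$ to $A$ and the remaining ones, at most $s-1$, to $B$. A clique meets each class at most once, so $W\not\to(r,s)$.

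c) The set $\frac\lambda2K\cap\Z^d\subseteq W$ is a clique of $(2^{-d}+o(1))|W|$ sites, and one part of any partition contains at least half of it. For the converse, partition $W$ by the parity of the first coordinate, and let $C$ be a clique in one part. The set $V=C+[0,2]\times[0,1]^{d-1}$ has volume $2|C|$, and $V-V\subseteq(\lambda+c)K$ with $c$ depending only on $K$. The Brunn--Minkowski inequality $\operatorname{vol}(V-V)\ge2^d\operatorname{vol}(V)$ gives $2^{d+1}|C|\le(1+o(1))|W|$.
\end{proof}

\textbf{Example 1.} Part b) gives the following two-sided orders for centred windows.
\[
\begin{tabular}{|l|c|c|c|c|c|}\hline
window & $4n+1$ & $61$ & $3\times3$ & $5\times5$ & $7\times7$\\\hline
median & $2n+1$ & 31 & 5 & 13 & 25\\\hline
best increasing separator & $n+1$ & 16 & 2 & 5 & 8\\\hline
\end{tabular}
\]

\section{The optimal separators for sequences}

Let $d=1$, $m=r+s-2$ and $W=\{-m,\dots,m\}$, and write $H_{r,s}$ for the separator (\ref{H}). By Corollary \ref{bounds} it exists, its orders are exactly $r$ and $s$, and no increasing separator with these orders has a window with fewer sites.

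Call an interval of $m+1$ sites a {\it block}. The cliques in $i+W$ are the nonempty subsets of the blocks that contain $i$. On a block $J$ the $r$th largest value of $x$ is also the $s$th smallest; denote it by $\rho_J$. Then
\begin{equation}\label{Hrs}
(H_{r,s}x)_i=\operatorname{median}\Big(\min_{J\ni i}\rho_J,\ \ x_i,\ \ \max_{J\ni i}\rho_J\Big).
\end{equation}
In particular $H_{n+1,1}=L_n$ and $H_{1,n+1}=U_n$. The symmetric separator
\[
H_n:=H_{n+1,n+1}
\]
clips $x_i$ to the range of $(M_nx)_{i-n},\dots,(M_nx)_{i+n}$. It has the window of $L_nU_n$ and the orders of $M_n$.

\subsection{Trend preservation and the role of the other axioms}

\begin{theorem}
Every $H_{r,s}$ is fully trend preserving, and hence total variation preserving.
\end{theorem}
\begin{proof}
We apply Lemma \ref{tests}b). Let $x$ be a $0,1$-sequence and $y=H_{r,s}x$, and suppose $y_i=0$, $y_{i+1}=1$. If $x_i=1$, then by (\ref{Hrs}) every block containing $i$ has fewer than $r$ ones. The only further block containing $i+1$ is $\{i+1,\dots,i+m+1\}$, and since $x_i=1$ it has no more ones than $\{i,\dots,i+m\}$. This forces $y_{i+1}=0$, a contradiction. So $x_i=0$. Exchanging left with right and zeros with ones shows $x_{i+1}=1$. The case $y_i=1$, $y_{i+1}=0$ is the mirror image.
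\end{proof}

The window of $H_n$ also remains minimal when co-idempotence is traded for other properties of $H_n$.

\begin{theorem}\label{other}
Let $S$ be an increasing smoother of sequences whose window is an interval of $w$ sites, and let $r^+(S),r^-(S)\ge n+1\ge2$.
\begin{itemize}
\item[a)] If $S$ is neighbor trend preserving and the window is centred, then $w\ge4n+1$.
\item[b)] If $S$ is an idempotent symmetric stack filter, then $w\ge4n+1$.
\item[c)] If $S$ is idempotent, then $w\ge3n+1$.
\end{itemize}
\end{theorem}
\begin{proof}
a) Suppose $W\subseteq\{-2n+1,\dots,2n-1\}$. Let $x_j=1$ for $j<0$ and for $n\le j<2n$, and $x_j=0$ otherwise. The window of site $0$ holds at most $n$ zeros, and that of site $2n-1$ at most $n$ ones. By (\ref{trig}) and its dual, $(Sx)_0\ge1$ and $(Sx)_{2n-1}\le0$. But $x_0\le\dots\le x_{2n-1}$, a contradiction.

For b) and c), let $A$ be any minimal upper trigger and $C=\{S1_A>0\}$. By (\ref{trig}) and minimality, $A\subseteq c+W$ for all $c\in C$. Therefore $C$ is finite and
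\begin{equation}\label{diam}
w-1\ \ge\ \diam A+\diam C .
\end{equation}
From $1_C\ge S1_A$ we get $S1_C\ge SS1_A=S1_A$. So $C$ is an upper trigger too, and both $A$ and $C$ have at least $n+1$ sites.

b) The shift of $x=1_{2\Z}$ is $1-x$. By symmetry the shift of the $0,1$-sequence $Sx$ is $1-Sx$, so $Sx=x$ or $Sx=1-x$. The latter would give $SSx=x\ne Sx$. Hence $Sx=x$, and by (\ref{trig}) we can choose $A\subseteq2\Z$. Then $S1_A\le x$, so $C\subseteq2\Z$. Both diameters in (\ref{diam}) are at least $2n$.

c) Suppose $w\le3n$ and let $E=\{1,\dots,n\}\cup\{2n+1,\dots,3n\}$. Some window holds at most $n$ zeros of $1_E$, so $E$ is an upper trigger and we can choose $A\subseteq E$. Then $\diam A\ge2n$ and $\diam C\ge n$, contradicting (\ref{diam}).
\end{proof}

\textbf{Example 2.} Idempotence alone does not force $w\ge4n+1$. Consider
\[
(Sx)_i=(M_1x)_i\vee(x_i\wedge x_{i+2}),
\]
which has $w=4$ and $r^+=r^-=2$. Let $x$ be a $0,1$-sequence. With $g_i=x_i\wedge(x_{i+1}\vee x_{i+2})$ we have $(Sx)_i=g_{i-1}\vee g_i$, so $Sx$ has no isolated one. If $(Sx)_i=0$, then $x_{i-1}=x_i=0$, or $x_i=x_{i+1}=0$, or $(x_{i-1},\dots,x_{i+2})=(0,1,0,0)$. In the first case $(Sx)_{i-1}=0$ and in the others $(Sx)_{i+1}=0$, so $Sx$ has no isolated zero. Since $S$ fixes all $0,1$-sequences without isolated values, it is idempotent.

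\subsection{The output distribution}

Let the $X_i$ be independent with common distribution function $F_X$. The {\it distribution transfer} $\phi_S$ of a stack filter is defined by $P((SX)_0\le t)=\phi_S(p)$, where $p=F_X(t)$. Put $q=1-p$, $l=s-1$, $\Delta=l-mp$ and
\[
\beta_j=\binom mjp^jq^{m-j},\qquad \alpha=\sum_{j<l}\beta_j,\qquad \beta=\beta_l,\qquad \gamma=\sum_{j>l}\beta_j ,
\]
with $\beta_j=0$ unless $0\le j\le m$. The reflection argument below is classical for scan statistics; compare Naus \cite{Naus}.

\begin{theorem}\label{transfer}
The distribution transfer of $H_{r,s}$ is
\[
\phi(p)=p(1-\alpha^2)+q\gamma^2+\beta\big[\,p(\Delta-1)\alpha+q(\Delta+1)\gamma\,\big]+(s-r)pq\beta^2 .
\]
\end{theorem}
\begin{proof}
For $1\le j\le m$ let $u_j$ and $v_j$ be the indicators of $X_{j-m-1}\le t$ and of $X_j\le t$. Then
\[
N_j=v_1+\dots+v_j+u_{j+1}+\dots+u_m\qquad(0\le j\le m)
\]
counts the values $\le t$ in the block $\{j-m,\dots,j\}$, not counting $X_0$. Conditioning on whether $X_0\le t$, we get from (\ref{Hrs})
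\begin{equation}\label{cond}
\phi(p)=p\,\big(1-P(\max N_j<l)\big)+q\,P(\min N_j>l).
\end{equation}
The walk $D_j=N_j-N_0=\sum_{i\le j}(v_i-u_i)$ has steps $0,\pm1$. Let $a,b$ be both less than $l$ or both greater than $l$. Given an outcome with $N_0=a$ and $N_m=b$ in which $D$ reaches $l-a$, exchange $u_i$ and $v_i$ at all indices after the first such time. This gives an equally likely outcome with $\sum v_i=l$ and $\sum u_i=a+b-l$. Every outcome with these sums has $D_m=(l-a)+(l-b)$ and thus reaches $l-a$, so the exchange is a bijection. Hence
\[
P(N_0=a,\ N_m=b,\ N_j=l\mbox{ for some }j)=\beta\,\beta_{a+b-l}.
\]
Summing over $a$ and $b$, and using the telescoping identity $(mp-j)\beta_j=(j+1)q\beta_{j+1}-jq\beta_j$, we obtain
\begin{align*}
P(\max N_j<l)&=\alpha^2-\beta\sum_{j<l}(l-1-j)\beta_j=\alpha^2-\beta\big[(s-1)q\beta+(\Delta-1)\alpha\big],\\
P(\min N_j>l)&=\gamma^2-\beta\sum_{j>l}(j-l-1)\beta_j=\gamma^2-\beta\big[(r-1)p\beta-(\Delta+1)\gamma\big].
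\end{align*}
Inserting these in (\ref{cond}) gives the formula.
\end{proof}

For $r=n+1$, $s=1$ this reduces to the known $\phi_{L_n}(p)=1-(1+np)q^{n+1}$. For $H_1$ it gives $p(1-q^4)+qp^4$.

\begin{corollary}
Let $F_X(\xi)=\frac12$ and $F_X'(\xi)=f>0$. Then $f\sqrt{8n}\,((H_nX)_0-\xi)$ converges in distribution to the law with density
\[
\frac{1+z^2}{2}\cdot\frac{e^{-z^2/2}}{\sqrt{2\pi}} .
\]
\end{corollary}
\begin{proof}
Let $\Phi$ be the standard normal distribution function. For $t=\xi+z/(f\sqrt{8n})$ we have $p=\frac12+(z+o(1))/\sqrt{8n}$ and $\Delta=-(z+o(1))\sqrt{n/2}$. The de Moivre--Laplace theorem gives $\gamma\to\Phi(z)$, $\alpha\to1-\Phi(z)$ and $\beta\sqrt{n/2}\to\Phi'(z)$. By Theorem \ref{transfer}, $\phi(p)\to\Phi(z)-\frac12z\Phi'(z)$, whose derivative is the stated density.
\end{proof}

This law has variance $2$ and modes at $\pm1$. Under the same scaling the output of $M_n$ is asymptotically standard normal.

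\section{A robust separator with the range of the $LU$-operators}

As in \cite{Rohwer}, a sequence is {\bf $n$-monotone} if any $n+2$ consecutive entries are monotone. These sequences form the range of $L_nU_n$ and of $U_nL_n$. A {\it $c$-run} of a $0,1$-sequence is a maximal interval on which it equals $c$. A real sequence $x$ is $n$-monotone exactly when all runs of all $1_{\{x>t\}}$ have at least $n+1$ sites.

The output of $H_n$ need not be $n$-monotone, since $H_n$ fixes $1_{2\Z}$. The composition $L_nU_nM_n$ has the right range and robustness, but it reverses trends: for the input $\cdots00\,1^n0^n\,11\cdots$ its output rises where the input falls.

\begin{theorem}\label{proj}
For every $n\ge1$ there is a stack filter $Q_n$ with window $\{-40(n+1),\dots,40(n+1)\}$ such that
\begin{itemize}
\item[a)] $Q_n$ is a fully trend preserving separator;
\item[b)] the range of $Q_n$ is the set of all $n$-monotone sequences;
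\item[c)] $r^+(Q_n)=r^-(Q_n)=n+1$.
\end{itemize}
\end{theorem}

Higher orders are impossible, because an idempotent smoother with this range fixes every pulse of length $n+1$.

We define $Q_n$ on a $0,1$-sequence $x$. For $k\ge0$ put
\[
h_k=4^{-k}(n+1),\qquad \ell_k=10\cdot2^{-k}(n+1),\qquad \theta_k=\tfrac14(1-2^{-k}).
\]
For $c\in\{0,1\}$ and a finite interval $J$ let $\nu_c(J)$ be the number of $j\in J$ with $x_j=c$, and define the {\it score}
\[
\sigma_k^c(J)=\nu_c(J)-\theta_k\,\nu_{1-c}(J).
\]
We modify a working sequence $y$, initially equal to $x$. Runs refer to the current $y$, but scores always refer to the input $x$. A $c$-run $R$ is {\it $k$-light} if $|R|<\ell_k$ and $\sigma_k^c(J)<h_k$ for all intervals $J\subseteq R$. {\it Step $(k,c)$} changes $y$ to $1-c$ on all $k$-light $c$-runs simultaneously. Let $\kappa\ge0$ be least with $h_{\kappa+1}\le1$. We perform the steps
\[
(\kappa,0),\ (\kappa,1),\ (\kappa-1,0),\ (\kappa-1,1),\ \dots,\ (0,0),\ (0,1)
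\]
in this order, and call the result $Q_nx$.

The bound on the length of light runs keeps the window small. The slow decrease of the penalty $\theta_k$ along the steps ensures that runs which survive because of their length also have a high score. To make this precise, call a finite $c$-run $R$ {\it $k$-solid} if $\sigma_k^c(R)\ge h_k$ and $\sigma_k^c(J)\ge0$ for every initial or final segment $J$ of $R$.

\begin{lemma}\label{solid}
After step $(k,1)$ every finite run of $y$ is $k$-solid.
\end{lemma}
\begin{proof}
(i) {\it A $(k+1)$-solid $c$-run $R$ that is not $k$-light is $k$-solid.}

The conditions on segments hold since $\sigma_k^c\ge\sigma_{k+1}^c$. If $\sigma_k^c(J)\ge h_k$ for some $J\subseteq R$, then adding the segments before and after $J$ gives $\sigma_k^c(R)\ge h_k$. Otherwise $|R|\ge\ell_k$. From $\sigma_{k+1}^c(R)\ge0$ we get $\nu_{1-c}(R)\le|R|/(1+\theta_{k+1})$, and therefore
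\[
\sigma_k^c(R)=|R|-(1+\theta_k)\nu_{1-c}(R)\ \ge\ \frac{\theta_{k+1}-\theta_k}{1+\theta_{k+1}}\,|R|\ \ge\ \frac{2^{-k}}{10}\,\ell_k=h_k .
\]

(ii) {\it Let $e\in\{k,k+1\}$. If all finite $c$-runs are $e$-solid before step $(k,1-c)$, then this is so afterwards.}

A finite $c$-run after the step is a concatenation $R_0B_1R_1\cdots B_gR_g$ of former $c$-runs $R_j$ and $k$-light $(1-c)$-runs $B_j$. For every interval $J\subseteq B_j$,
\[
\sigma_e^c(J)\ \ge\ -\theta_e\,\sigma_k^{1-c}(J)\ \ge\ -\tfrac14h_k\ \ge\ -h_e ,
\]
where the first inequality uses $\theta_e\theta_k\le1$. In an initial segment of the new run, pair each $B_j$, or the part of it that is present, with $R_{j-1}$. Every pair has a nonnegative score. What remains is empty or an initial segment of some $R_j$, so the total is nonnegative. For the whole run $R_g$ remains, so the total is at least $h_e$. Final segments are treated alike.

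At the start all finite runs are $(\kappa+1)$-solid, since scores inside a run equal lengths and $h_{\kappa+1}\le1$. Suppose that all finite runs are $(k+1)$-solid before step $(k,0)$. After this step the finite $0$-runs are $k$-solid by (i), and the finite $1$-runs are $(k+1)$-solid by (ii). After step $(k,1)$ the finite $1$-runs are $k$-solid by (i), and the finite $0$-runs are $k$-solid by (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{proj}]
Raising $x$ and $y$ can only enlarge the $1$-runs and the scores $\sigma_k^1$. So the result of step $(k,1)$ is increasing in the pair $(x,y)$, and dually for step $(k,0)$. Whether the run through $i$ is $k$-light is determined by $x$ and $y$ within distance $\ell_k$ of $i$, and $2\sum_k\ell_k\le40(n+1)$. All steps commute with shifts and leave constant sequences alone. Hence $Q_n$ extends to a stack filter with the stated window.

A step merges whole runs into their neighbours. So if $y_i\ne y_{i+1}$ after a step, neither value was changed by it. A jump of $Q_nx$ is therefore present, in the same direction, in $x$ and at every intermediate stage. By Lemma \ref{tests}b), $Q_n$ is fully trend preserving.

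Since $\theta_0=0$, Lemma \ref{solid} gives for $0,1$-sequences
\begin{equation}\label{count}
\nu_c(R)\ge n+1\quad\mbox{for every finite $c$-run $R$ of }Q_nx .
\end{equation}
Thus $Q_nx$ is $n$-monotone. If $x$ is already $n$-monotone, no run is ever light and $Q_nx=x$. By thresholding, both facts hold for real sequences. This proves b) and idempotence.

Finally let $A$ be an upper trigger and $x=1_A$. Then $Q_nx$ has finite nonempty support, and so a finite $1$-run $R$. The set $C=A\cap R$ has at least $n+1$ sites by (\ref{count}). The two jumps bounding $R$ are present throughout the computation of $Q_nx$, so at every stage $R$ is a union of runs, with ones at both ends. Now run the computation on the input $1_C$. By induction its working sequence agrees with that of $x$ on $R$ and vanishes outside $R$. Indeed, the runs in $R$ and their scores are the same in both computations, and the two infinite $0$-runs are never light. Hence $Q_n1_C=1_R\ge1_C$. The same argument with zeros and ones exchanged applies to lower triggers. So $Q_n$ is co-idempotent by Lemma \ref{tests}a), and all triggers have at least $n+1$ sites. An interval of $n+1$ sites is a trigger of both kinds, which gives c).
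\end{proof}

\section{Conclusion}

The gap between the medians and the $LULU$-operators observed in \cite{ABRW} has two parts. For increasing smoothers with a large finite window, a factor of about two is unavoidable, and it is caused by co-idempotence alone. The rest is due to the particular operators. On the window of $L_nU_n$ the separator $H_n$ raises the upper order from $2$ to $n+1$. At the price of a longer window, still of size $O(n)$, the separator $Q_n$ does the same and keeps the output $n$-monotone.

We have not tried to minimize the constant $40$ in Theorem \ref{proj}, and our bounds do not cover smoothers that are not increasing. For increasing smoothers that are only required to be idempotent, the shortest interval window allowing order $n+1$ on both sides has between $3n+1$ and $4n+1$ sites. Example 2 settles $n=1$, and we leave $n\ge2$ open.

\begin{thebibliography}{99}
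\bibitem{ABRW} R. Anguelov, P.W. Butler, C.H. Rohwer, M. Wild, Calculating the output distribution of stack filters that are erosion-dilation cascades, in particular $LULU$-filters, arXiv:1003.4406.
\bibitem{BCS} N. Bouaynaya, M. Charif-Chefchaouni, D. Schonfeld, $M$-idempotent and self-dual morphological filters, IEEE Trans. Pattern Anal. Mach. Intell. 34 (2012), 805--813.
\bibitem{Folkman} J. Folkman, Graphs with monochromatic complete subgraphs in every edge coloring, SIAM J. Appl. Math. 18 (1970), 19--24.
\bibitem{Heijmans} H.J.A.M. Heijmans, Self-dual morphological operators and filters, J. Math. Imaging Vision 6 (1996), 15--36.
\bibitem{HR99} H.J.A.M. Heijmans, C. Ronse, Annular filters for binary images, IEEE Trans. Image Process. 8 (1999), 1330--1340.
\bibitem{Naus} J.I. Naus, Approximations for distributions of scan statistics, J. Amer. Statist. Assoc. 77 (1982), 177--183.
\bibitem{Rohwer} C.H. Rohwer, Nonlinear Smoothing and Multiresolution Analysis, Birkh\"auser, 2005.
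\bibitem{RH91} C. Ronse, H.J.A.M. Heijmans, The algebraic basis of mathematical morphology II: Openings and closings, CVGIP: Image Understanding 54 (1991), 74--97.
\bibitem{RH98} C. Ronse, H.J.A.M. Heijmans, A lattice-theoretical framework for annular filters in morphological image processing, Appl. Algebra Engrg. Comm. Comput. 9 (1998), 45--89.
\bibitem{WCG} P.D. Wendt, E.J. Coyle, N.C. Gallagher, Stack filters, IEEE Trans. Acoust. Speech Signal Process. 34 (1986), 898--911.
\bibitem{Wild} M. Wild, Idempotent and co-idempotent stack filters and min-max operators, Theoret. Comput. Sci. 299 (2003), 603--631.
\end{thebibliography}
\end{document}
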